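\documentclass[onecolumn,10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\bA}{\bar{A}}
\newcommand{\ba}{\bar{\alpha}}

\begin{document}

\title{How Large Is Too Large: A First-Moment Law for the Learning Rates of Variance Reduction with Averaged Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
VR-SGD differs from SVRG by taking the \emph{average} of an epoch as its next snapshot, and it has been observed to tolerate unusually large learning rates. We ask which learning rates it tolerates \emph{on a given problem}, and we answer this for long epochs. Let $H_i$ be the component Hessians, and let $P_k$ be a product of $k$ independently sampled matrices $I-\eta H_i$. For almost every quadratic finite sum, and for almost every ridge regression problem with at least as many samples as features, VR-SGD converges almost surely if $\E\|P_k\|$ decays exponentially and diverges almost surely otherwise. Stability is thus decided by a \emph{first} moment, and not by the second moment or the Lyapunov exponent that govern SGD. We also find the rate. An epoch of length $m$ multiplies the error by $m^{1/\min\{\alpha,2\}-1+o(1)}$ in the long run, where $\alpha>0$ is the tail index of $P_k$. For $1<\alpha<2$, almost every run converges linearly while the expected objective gap grows exponentially, and this range can exceed the mean-square limit by a factor of order $n$. The criterion carries over to stationary points of twice continuously differentiable objectives. Finally, averaging does not always help: there are strongly convex problems on which SVRG converges and VR-SGD, at the same learning rate, diverges.
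\end{abstract}}
\maketitle

\section{Introduction}
We consider the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\;F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are smooth and a smooth regularizer, if present, has been added to each of them. The main example is \emph{ridge regression}, $f_i(x)=\frac12(a_i^Tx-y_i)^2+\frac\lambda2\|x\|^2$. We write $x^*$ for a stationary point of $F$, $H_i=\nabla^2f_i(x^*)$, $H=\frac1n\sum_iH_i$, and $L$ for the largest smoothness constant of the components.

\subsection{Stochastic Gradient Descent}
Near $x^*$, a step of stochastic gradient descent (SGD) with learning rate $\eta$ multiplies perturbations by the symmetric matrix $A_i=I-\eta H_i$. For independent uniform indices $i_1,i_2,\ldots$, put $P_0=I$, $P_k=A_{i_k}\cdots A_{i_1}$, and
\begin{equation}\label{rates}
\gamma=\lim_{k\to\infty}\frac1k\E\log\|P_k\|,\qquad
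\rho(p)=\lim_{k\to\infty}\left(\E\|P_k\|^p\right)^{1/k},\qquad
\alpha=\sup\{p>0:\rho(p)<1\},
\end{equation}
with $\sup\emptyset=0$. Two stability criteria are commonly used for SGD. One is the \emph{mean-square} criterion $\rho(2)<1$~\cite{mulayoff}. The other is the weaker requirement that the \emph{Lyapunov exponent} $\gamma$ be negative~\cite{ziyin,chemnitz}. Between the two, SGD with additive noise typically has a stationary distribution of infinite variance, with \emph{tail index} $\alpha$~\cite{kesten,gsz,damek}.

\subsection{Variance-Reduced SGD}
SVRG~\cite{svrg} corrects each stochastic gradient with a full gradient taken at a \emph{snapshot}, which is refreshed after each epoch of $m$ steps. In its practical form, the new snapshot is the last iterate. Shang's VR-SGD~\cite{shang} takes the epoch average as the snapshot, while the iteration continues from the last iterate. The guarantees in~\cite{shang} need $\eta<1/(5L)$. The experiments there use $3/(7L)$ and $6/(5L)$, and the journal version~\cite{shangj} reaches $8/(5L)$ on ridge regression. Both papers attribute this tolerance to their choice of snapshot and starting point.

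These observations concern single runs on particular data, which a worst-case bound in expectation does not describe. We therefore ask: \emph{on a given problem, for which learning rates does a run of VR-SGD converge, and how does its speed depend on the learning rate?}

\subsection{Our Contributions}
For long epochs, the answer is neither of the criteria known for SGD. Our results are as follows.
\begin{itemize}
\item \emph{An exact criterion.} For almost every quadratic problem, VR-SGD converges almost surely if $\rho(1)<1$ and diverges almost surely otherwise (Theorem~\ref{thm:law}). The convergence half holds for every quadratic problem. Theorem~\ref{thm:local} is a local version for non-quadratic objectives.
\item \emph{The exact exponent.} The almost sure factor per epoch is $m^{1/\min\{\alpha,2\}-1+o(1)}$ (Theorem~\ref{thm:rate}). The learning rate has no effect on this exponent while $\alpha\ge2$. The exponent worsens as $\alpha$ falls from $2$ to $1$, where it changes sign. For SVRG the factor stays bounded away from zero as $m$ grows.
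\item \emph{Convergence that expectations miss.} For $1<\alpha<2$ the expected objective gap diverges (Corollary~\ref{cor:ms}). No bound on the expected gap can therefore certify these learning rates, which can be of order $n/L$ under uniform sampling.
\item \emph{Neither snapshot rule dominates.} Each of VR-SGD and SVRG can converge at a learning rate where the other diverges (Theorem~\ref{thm:svrg}).
\end{itemize}

\section{Preliminary and Related Work}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $t^-=\max\{-t,0\}$. We translate so that $x^*=0$, and set $\bA=I-\eta H$ and $B=I-\bA=\eta H$. The positive constants $c,C$ may change from line to line. They depend on $A_1,\ldots,A_n$ and on fixed exponents such as $p,q,\varepsilon$, but not on $m$ or on any other variable. Except in Section~\ref{sec:local}, the $f_i$ are quadratic. They need not be convex.

\subsection{Basic Assumptions}
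We first record standard facts about the quantities in~\eqref{rates}.

\begin{lemma}[Tail index]\label{lem:basic}
We have $\alpha>0$ if and only if $\gamma<0$, and $\alpha>1$ if and only if $\rho(1)<1$. For $0<p<\alpha$ there is $r\in(0,1)$ such that
\begin{equation}\label{decay}
\E\|P_k\|^p\le Cr^k\qquad\text{for all }k.
\end{equation}
If the $A_i$ are invertible and $0<\alpha<\infty$, then $\rho(\alpha)=1$ and $\rho(q)>1$ for all $q>\alpha$.
\end{lemma}
\begin{proof}
By submultiplicativity, the limits in~\eqref{rates} are infima. So $\rho(p)<1$ means that $\E\|P_k\|^p<1$ for some $k$, an open condition on $p$. Likewise $\gamma<0$ means that $\E\log\|P_k\|<0$ for some $k$, that is, $\E\|P_k\|^p<1$ for small $p$. By H\"older's inequality, $\rho(p)^{1/p}$ is nondecreasing and $\log\rho$ is convex. For invertible $A_i$, $\log\rho$ is finite and hence continuous on $(0,\infty)$. All claims follow.
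\end{proof}

The next assumption is needed only for lower bounds.

\begin{assumption}[Nondegeneracy]\label{as:nd}
(a) The matrices $A_1,\ldots,A_n$ and $H$ are invertible. (b) The only subspaces invariant under all $A_i$ are $\{0\}$ and $\R^d$. (c) If $A_1v=\cdots=A_nv$, then $v=0$.
\end{assumption}

\subsection{Related Work}
The usual analyses of SVRG and its relatives give sufficient conditions of the form $\eta\le c/L$, through second moments~\cite{svrg,xiao,shang,sebbouh,hannah}. For example, Free-SVRG~\cite{sebbouh}, which combines a weighted-average snapshot with a last-iterate start, allows $1/(6L)$. Morin and Giselsson~\cite{morin} allow any $\eta<1/(2L)$ for SAG and SAGA. We know of no earlier necessary and sufficient condition for almost sure convergence of a variance-reduced method on a given problem.

The closest work concerns heavy tails of SGD. G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu~\cite{gsz} and Hodgkinson and Mahoney~\cite{hodgkinson} applied Kesten's theory~\cite{kesten} to SGD, and Damek and Mentemeier~\cite{damek} extended the analysis to finite data sets. The scale $m^{1/\alpha-1}$ for the fluctuations of \emph{one} average of an affine recursion is known from stable limit theorems; see~\cite{gao} and~\cite[Corollary 11]{gsz}. That scale suggests our exponent, but it does not prove our results. In VR-SGD each average determines the noise of the next epoch, so the estimates must be uniform in the state. Moreover, every rare event eventually occurs over infinitely many epochs, and a limit law does not control the exceptionally small averages that could reverse a divergence. Section~\ref{sec:svrg} shows that such a reversal can really happen.

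The number $\rho(1)$ is the $1$-norm joint spectral radius of wavelet theory~\cite{jia}, up to normalization. Our upper bound uses the martingale decomposition of Polyak and Juditsky~\cite{polyak}. Our lower bounds use the compactness argument of Furstenberg and Kifer~\cite{fk} and Cauchy--Schwarz decoupling as in~\cite{ctv}. Deducing small-ball estimates from large deviations follows the proof of Guivarc'h's regularity theorem for stationary measures; see~\cite{bq}.

\section{VR-SGD as a Product of Random Matrices}

\subsection{Iterate Averaging}
Let $m\ge2$. An epoch of VR-SGD starts from a \emph{state} $z=(x,w)$, made of a starting point $x_0=x$ and a snapshot $w$. It computes
\begin{equation}\label{alg}
x_k=x_{k-1}-\eta\left[\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(w)+\nabla F(w)\right],\qquad \sigma_k=\sum_{j=1}^kx_j,
\end{equation}
and returns
\[
z^+=(x^+,w^+)=(x_m,\;\sigma_{m'}/m').
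\]
Here $m'=m-1$ in Option I of~\cite{shang} and $m'=m$ in Option II. All our results hold for both options. The state after $s$ epochs is $z^s=(x^s_m,\tx^s)$, with $z^0=(\tx^0,\tx^0)$. We say that the method \emph{converges} if $z^s\to0$ and \emph{diverges} if $\|z^s\|\to\infty$. By SVRG we mean the same iteration with $z^+=(x_m,x_m)$.

For quadratic components, \eqref{alg} reads
\begin{equation}\label{rec}
x_k=A_{i_k}(x_{k-1}-w)+\bA w .
\end{equation}
Define $R_0=0$, $R_k=I+A_{i_k}R_{k-1}$ and $Q_k=\sum_{j=1}^kP_j$. Unrolling and summing~\eqref{rec} give
\begin{align}
x_k&=w+P_k(x-w)-R_kBw,\label{sol}\\
B\sigma_N&=\sum_{k=1}^N(A_{i_k}-\bA)(x_{k-1}-w)+\bA(x_0-x_N).\label{mart}
\end{align}
The sum in~\eqref{mart} is a martingale. Since the $A_i$ are symmetric, $R_k^T$ has the same law as $I+Q_{k-1}$. Hence \eqref{decay} and~\eqref{sol} imply, for $0<p<\alpha$,
\begin{equation}\label{mom}
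\E\|x_k\|^p\le C\left(r^k\|x\|^p+\|w\|^p\right).
\end{equation}
Repeating every component equally often does not change the law of~\eqref{rec}. Long epochs are therefore compatible with the customary choice $m=2n$.

\subsection{Generic Problems}
Each index sequence $\omega\in[n]^m$ defines a $2d\times2d$ matrix $G_\omega$ with $z^+=G_\omega z$. It also defines the epoch matrix $M_\omega=I-R_mB$ of SVRG. For lower bounds we must exclude epochs that annihilate the error, and a very weak condition suffices.

\begin{assumption}[No annihilation]\label{as:inv}
For all sufficiently large $m$ and all $\omega\in[n]^m$, the matrices $G_\omega$ and $M_\omega$ are invertible, and their inverses have norm at most $e^{2m^3}$.
\end{assumption}

\begin{lemma}[Genericity]\label{lem:gen}
Fix $\eta>0$. Assumptions~\ref{as:nd} and~\ref{as:inv} hold, and $\gamma\ne0$ and $\rho(1)\ne1$, in each of the following cases:
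\begin{itemize}
\item[(i)] for Lebesgue-almost every tuple $(H_1,\ldots,H_n)$ of symmetric matrices, if $n\ge2$;
\item[(ii)] for ridge regression with Lebesgue-almost every $(\lambda,a_1,\ldots,a_n)$, if $n\ge\max\{d,2\}$.
\end{itemize}
\end{lemma}
Appendix A contains the proof.

\section{Convergence Analysis}
We begin with a uniform version of a classical fact on random matrix products. It is proved in Appendix B.

\begin{lemma}[Uniform growth, after~\cite{fk}]\label{lem:fk}
Let $g_1(b),\ldots,g_n(b)$ be invertible matrices that depend continuously on a point $b$ of a compact metric space. Let $\Gamma_k=g_{i_k}(b)\cdots g_{i_1}(b)$ and $\beta\in\R$. Suppose that there are no $b$ and $y\ne0$ with $\limsup_k\frac1k\log\|\Gamma_ky\|<\beta$ almost surely. Then for each $\varepsilon>0$, uniformly in $b$ and $y\neq0$,
\[
\Pp\left(\|\Gamma_ky\|\le e^{(\beta-\varepsilon)k}\|y\|\right)\le Ce^{-ck}.
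\]
\end{lemma}

\subsection{Upper Bounds for Quadratic Problems}

\begin{theorem}[Upper bound]\label{thm:up}
Let $0<p<\alpha$ and $p\le2$, and put $\Psi(z)=\|w\|^p+\|x\|^p/m$. Then for all $m\ge2$ and all $z$,
\begin{equation}\label{contr}
\E\,\Psi(z^+)\le Cm^{1-p}\,\Psi(z).
\end{equation}
Consequently $\limsup_s\frac1s\log\|z^s\|\le(1/p-1)\log m+C$ almost surely. In particular, if $\rho(1)<1$ and $m$ is large enough, then VR-SGD converges linearly almost surely.
\end{theorem}
\begin{proof}
We claim that $\E\|\sigma_{m'}\|^p\le C(\|x\|^p+m\|w\|^p)$. For $p\le1$, sum~\eqref{mom} over $k$. For $p>1$, the bound $\|\bA\|^k=\|\E P_k\|\le\E\|P_k\|$ gives $\|\bA\|<1$, so $B$ is invertible. Real martingale differences satisfy $\E|\sum_kD_k|^p\le2\sum_k\E|D_k|^p$ for $1\le p\le2$~\cite{vbe}. Applying this to each coordinate in~\eqref{mart} and using~\eqref{mom} proves the claim.

Thus $\E\|w^+\|^p\le Cm^{1-p}\Psi(z)$. By~\eqref{mom} and $r^m\le C/m$, also $\E\|x^+\|^p/m\le C\Psi(z)/m$. Since $p\le2$, inequality~\eqref{contr} follows. Finally, $(Cm^{1-p})^{-s}\Psi(z^s)$ is a nonnegative supermartingale, so it is almost surely bounded.
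\end{proof}

For convex components and $\eta<2/L$, we can say how long an epoch needs to be.

\begin{proposition}[Explicit dependence on the condition number]\label{prop:exp}
Suppose that $0\preceq H_i\preceq LI$, $H\succeq\mu I\succ0$, $\Delta:=2-\eta L>0$ and $\tau:=1/(\eta\mu m)\le1$. Put $\Phi(z)=w^THw+\tau\mu\|x\|^2$. Then $\E\,\Phi(z^+)\le C_0\tau\Delta^{-2}\Phi(z)$, where $C_0$ is an absolute constant.
\end{proposition}

The proof, in Appendix C, is a computation of the kind used for averaged least-squares SGD~\cite{jain}. The proposition covers the learning rate $8/(5L)$ used on ridge regression in~\cite{shangj}. With $\kappa=L/\mu$, it gives the factor $\mathcal{O}(\kappa/m)$ per epoch at a learning rate that does not depend on $\mu$. For comparison, Hannah \emph{et al.}~\cite{hannah} obtain $\mathcal{O}(\sqrt{\kappa/m})$ by tuning $\eta$ to $\mu$, for the larger class of smooth strongly convex problems.

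\subsection{Lower Bounds for Quadratic Problems}
Assumption~\ref{as:nd} is in force throughout this part. The plan is to show that the iterates make a large excursion during an epoch, and that the rest of the epoch is unlikely to cancel it.

\subsubsection{Small-Ball Estimates}

\begin{lemma}[Homogeneous sums]\label{lem:hom}
Let $\gamma<0$. For all $a\in\R^d$, $N\ge1$ and $\delta>0$,
\begin{align}
\Pp\big(\|a+Q_Nv\|\le\delta\|(a,v)\|\big)&\le C(\delta^c+e^{-cN})&&\text{if }(a,v)\ne0,\label{sq}\\
\Pp\big(\|a+R_Nv\|\le\delta\|v\|\big)&\le C(\delta^c+e^{-cN})&&\text{if }v\ne0.\label{sr}
\end{align}
\end{lemma}
\begin{proof}
It suffices to prove, for unit vectors $b\in\R^d$ and $(t,v)\in\R\times\R^d$ and all $N\ge0$, that
\begin{equation}\label{scalar}
\Pp\big(|t+b^TQ_Nv|\le\delta\big)\le C(\delta^c+e^{-cN}).
\end{equation}
Indeed, \eqref{sq} follows by taking $b$ parallel to $a$. For~\eqref{sr}, the first coordinate of $a+R_Nv$ has the law of $e_1^T(a+v)+v^TQ_{N-1}e_1$, and we take $b=v/\|v\|$.

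Fix $0<p<\min\{\alpha,1\}$ and let $T_k=\sum_{j\ge k}\|P_j\|$. By~\eqref{decay}, $\E T_k^p\le Cr^k$. Hence $Q=\sum_{j\ge1}P_j$ converges almost surely, and for some $\varepsilon>0$ we have $\Pp(T_k>e^{-2\varepsilon k})\le Ce^{-ck}$. Moreover $Q=(I+Q')A_{i_1}$, where $Q'$ is a copy of $Q$ independent of $i_1$.

By this identity, the subspace $V=\{v:b^TQv\text{ is almost surely constant}\}$ is invariant under every $A_i$. If $V=\R^d$, then $Q^Tb$ equals a constant vector $h$, and $h=A_i(b+h)$ for all $i$. Assumption~\ref{as:nd}(c) gives $b+h=0$, so $h=0$ and $b=0$, which is false. Hence $V=\{0\}$.

Consider the maps $g_i(b):(t,v)\mapsto(t+b^TA_iv,\,A_iv)$. Their products satisfy $\Gamma_k(t,v)=(t+b^TQ_kv,\,P_kv)$. If this tends to zero almost surely, then $v\in V$, so $(t,v)=0$. Lemma~\ref{lem:fk} therefore applies with $\beta=0$. For $k\le N$, outside an event of probability $Ce^{-ck}$,
\[
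|t+b^TQ_Nv|\ge\|\Gamma_k(t,v)\|-T_k\ge e^{-\varepsilon k}-e^{-2\varepsilon k}.
\]
The right side exceeds $e^{-2\varepsilon k}$ once $k$ exceeds a constant. Taking $k=\min\{N,\lfloor\log(1/\delta)/(2\varepsilon)\rfloor\}$ proves~\eqref{scalar}. When this $k$ is below that constant, \eqref{scalar} holds by enlarging $C$.
\end{proof}

The next lemma is the key estimate. It holds from every state and around every center.

\begin{lemma}[Sums of iterates]\label{lem:sum}
Let $\gamma<0$. For all $z\ne0$, $a\in\R^d$, $N\ge1$ and $\delta>0$,
\[
\Pp\big(\|\sigma_N-a\|\le\delta\|z\|\big)\le C(\delta^c+e^{-cN}).
\]
\end{lemma}
\begin{proof}
Let $\|z\|=1$, fix $0<p<\min\{\alpha,1\}$, and take $r$ from~\eqref{decay}. The probability is monotone in $\delta$, so we may assume that $\delta\ge r^{N/4}$. We may also assume that $\delta$ is small and $N\ge4$. Put $k=\lceil\log\delta/\log r\rceil$, so that $r^k\le\delta$ and $k\le N/2$. For horizons of at least $k$, the exponential term in Lemma~\ref{lem:hom} is then at most a positive power of $\delta$.

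Let a second run, marked with primes, use an independent copy of $i_1,\ldots,i_k$ and the same later indices. Let $\mathcal{E}$ be the event in the lemma and $\mathcal{E}'$ its primed version. Conditioning on the later indices gives $\Pp(\mathcal{E})^2\le\Pp(\mathcal{E}\cap\mathcal{E}')$. Put $Y=(\sigma_k-\sigma_k',\,x_k-x_k')$. Then
\[
\sigma_N-\sigma_N'=(\sigma_k-\sigma_k')+\widehat Q\,(x_k-x_k'),
\]
where $\widehat Q$ is a copy of $Q_{N-k}$ independent of $Y$. On $\mathcal{E}\cap\mathcal{E}'$ this vector has norm at most $2\delta$. By~\eqref{sq},
\[
\Pp(\mathcal{E})^2\le\Pp(\|Y\|\le\delta^{1/2})+C\delta^c.
\]
It remains to bound the probability on the right by $C\delta^c$. We condition on the primed variables $x_k'$ and $\sigma_k'$ and distinguish two cases.

\emph{Case 1: $\|w\|\ge\delta^{1/4}$.} By~\eqref{decay}, $\|P_k\|\le\delta^{1/2}$ except with probability $C\delta^{1-p/2}$. If this holds and $\|Y\|\le\delta^{1/2}$, then~\eqref{sol} gives
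\[
\|w-x_k'-R_kBw\|\le3\delta^{1/2}\le C\delta^{1/4}\|Bw\|.
\]
By~\eqref{sr}, this has probability at most $C\delta^c$.

\emph{Case 2: $\|w\|<\delta^{1/4}$.} Now $\|x\|\ge1/2$. The vector $\sigma_k-Q_kx$ is the sum of the iterates started from $(0,w)$. By~\eqref{mom}, its norm is at most $\delta^{1/8}$ except with probability $Ck\delta^{p/8}\le C\delta^c$. If this holds and $\|Y\|\le\delta^{1/2}$, then $\|Q_kx-\sigma_k'\|\le2\delta^{1/8}$. By~\eqref{sq}, this has probability at most $C\delta^c$.
\end{proof}

\subsubsection{Large Excursions}

\begin{lemma}[Splitting]\label{lem:split}
For every $z$, there are two choices of $(i_1,i_2)$ whose values of $x_2$ differ by at least $c\|z\|$.
\end{lemma}
\begin{proof}
Suppose that all choices give the same $x_2$. By~\eqref{rec} and Assumption~\ref{as:nd}(c), $x_1=w$ for every $i_1$. The same argument then gives $x=w$. So $w=x_1=\bA w$, which forces $w=0$ and $z=0$. The claim follows by homogeneity and compactness of the unit sphere.
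\end{proof}

\begin{lemma}[Excursions]\label{lem:exc}
Let $0<\alpha<q<\infty$. For all $z$ and all $t\ge2$,
\[
\Pp\Big(\max_{k\le C\log t}\|x_k\|\ge t\|z\|\Big)\ge c\,t^{-q}.
\]
\end{lemma}
\begin{proof}
Take $\alpha<q_1<q_2<q$. Since $\rho(q_1)>1$, the moments $\E\|P_J\|^{q_1}$ are unbounded in $J$. Hence there are arbitrarily large $t_0$ for which some $J$ satisfies $\Pp(\|P_J\|\ge t_0)\ge t_0^{-q_2}$.

Let $\mathcal{W}$ be the set of products of fewer than $d$ matrices $A_i$, including $I$. It has at most $n^d$ elements. By Assumption~\ref{as:nd}(b), $\{Wv:W\in\mathcal{W}\}$ spans $\R^d$ for every unit vector $v$. By compactness there is $c_1>0$ such that $\max_{W\in\mathcal{W}}\|UWv\|\ge c_1\|U\|$ for every matrix $U$ and every unit $v$. So for each unit $v$, some $W$ satisfies $\Pp(\|P_JWv\|\ge c_1t_0)\ge n^{-d}t_0^{-q_2}$. The first indices spell out this $W$ with probability at least $n^{-d}$.

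Fix $t_0$ so large that $t_1:=c_1t_0\ge2$ and $n^{-2d}t_0^{-q_2}\ge t_1^{-q}$. Then every nonzero vector grows by the factor $t_1$ within $J+d$ steps with probability at least $t_1^{-q}$. Repeating this $\lceil\log t/\log t_1\rceil$ times, by the Markov property,
\begin{equation}\label{homexc}
\Pp\Big(\max_{k\le C\log t}\|P_kv\|\ge t\|v\|\Big)\ge c\,t^{-q}.
\end{equation}
Now continue the two runs of Lemma~\ref{lem:split} with common indices. Their difference is multiplied by $A_{i_k}$ at step $k$. By~\eqref{homexc}, it reaches $2t\|z\|$ within $C\log t$ steps with probability at least $ct^{-q}$. At that time one of the runs has norm at least $t\|z\|$. Each of the two initial pairs has probability $n^{-2}$, which finishes the proof.
\end{proof}

For $\gamma<0$, put
\[
\ba=\min\{\alpha,2\},\qquad |z|_m=\max\{\|w\|,\;m^{-1/\ba}\|x\|\}\le\|z\|.
\]

\begin{lemma}[Typical size of the sum]\label{lem:typ}
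Let $\gamma<0$ and $0<\varepsilon<1/\ba$. As $m\to\infty$,
\[
\sup_{z\ne0}\;\Pp\big(\|\sigma_{m'}\|\le m^{1/\ba-\varepsilon}|z|_m\big)\to0 .
\]
\end{lemma}
\begin{proof}
If $\|x\|>m^{1/\ba}\|w\|$, the threshold is at most $m^{-\varepsilon}\|z\|$, and Lemma~\ref{lem:sum} applies. Otherwise we may assume that $|z|_m=\|w\|=1$ and $\|x\|\le m^{1/\ba}$.

\emph{Case 1: $\alpha\le2$.} Let $t=m^{1/\alpha-\varepsilon/2}$, and choose $q>\alpha$ and $\varepsilon'>0$ with $t^q\le m^{1-\varepsilon'}$. Divide the first $m/2$ steps into blocks of length $\lceil C\log t\rceil$. The state $(x_k,w)$ always has norm at least one. By Lemma~\ref{lem:exc}, applied to each block, $\|x_k\|$ reaches $t$ by time $m/2$ except with probability $\exp(-cm^{\varepsilon'}/\log m)$. At the first such time $T$, apply Lemma~\ref{lem:sum} to the state $(x_T,w)$ with $a=-\sigma_T$, $N=m'-T$ and $\delta=m^{-\varepsilon/2}$. The resulting bound tends to zero uniformly.

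\emph{Case 2: $\alpha>2$.} By~\eqref{mom}, $\E\|x_{\lfloor m/2\rfloor}\|^2\le C$. Condition on the first $\lfloor m/2\rfloor$ steps. It then suffices to show that
\begin{equation}\label{clt}
\Pp\big(\|\sigma_N-a\|\le N^{(1-\varepsilon)/2}\big)\to0
\end{equation}
uniformly over $a$, unit $w$, and $x$ in a bounded set.

Extend the indices to negative times, and let $R_k^*=\sum_{j\ge0}A_{i_k}\cdots A_{i_{k-j+1}}$, which converges in $L^2$. Since $R_k^*=R_k+P_kR_0^*$, equation~\eqref{sol} gives
\[
x_k-w=-R_k^*Bw+P_k(x-w+R_0^*Bw).
\]
The last term decays exponentially in $L^2$. By~\eqref{mart}, $B\sigma_N+Z_NBw$ is bounded in $L^2$, where $Z_N=\sum_{k=1}^N(A_{i_k}-\bA)R_{k-1}^*$. The summands of $Z_N$ are stationary, ergodic, square-integrable martingale differences. By the central limit theorem for such sequences~\cite{billingsley}, $Z_N/\sqrt N$ converges in law to a centered Gaussian matrix $Z$ with the covariance of one summand. For $v\ne0$,
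\[
\E\|Zv\|^2=\E\|(A_{i_1}-\bA)R_0^*v\|^2>0,
\]
by Assumption~\ref{as:nd}(c) and $\E R_0^*v=B^{-1}v\ne0$. Thus $Zv$ has no atoms.

Suppose that the probabilities in~\eqref{clt} stay bounded away from zero along some sequence. Then $a/\sqrt N$ is bounded by tightness. Along a subsequence both $a/\sqrt N$ and $w$ converge, and $ZBw$ has an atom for the limiting unit vector $w$. This is a contradiction.
\end{proof}

\subsubsection{The Exact Rate and the Stability Criterion}

\begin{theorem}[Exact exponent]\label{thm:rate}
Suppose Assumptions~\ref{as:nd} and~\ref{as:inv} hold, and let $\varepsilon>0$. There is $m_0$ such that for all $m\ge m_0$ and all $z^0\ne0$, the following hold almost surely.
\begin{itemize}
\item[(i)] If $\gamma<0$, then
\[
\limsup_{s\to\infty}\left|\frac{\log\|z^s\|}{s\log m}-\left(\frac1{\min\{\alpha,2\}}-1\right)\right|\le\varepsilon .
\]
\item[(ii)] If $\gamma>0$, then $\liminf_s\frac1s\log\|z^s\|\ge\gamma m/3$.
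\end{itemize}
\end{theorem}
\begin{proof}
(i) The upper bound is Theorem~\ref{thm:up} with $p$ close to $\ba$. For the lower bound, let $\xi=\log(|z^+|_m/|z|_m)$. Since $|z^+|_m\ge\|\sigma_{m'}\|/m$,
\[
\xi+\log m\ge\log\big(\|\sigma_{m'}\|/|z|_m\big).
\]
Assumption~\ref{as:inv} gives $\xi\ge-3m^3$ for large $m$. Together with Lemma~\ref{lem:sum}, this yields
\begin{equation}\label{neg}
\E\,(\xi+\log m)^-\le\int_0^{3m^3}C\left(e^{-ct}+e^{-cm}\right)dt\le C .
\end{equation}
By Lemma~\ref{lem:typ}, for each small $\varepsilon'>0$ we have $\xi+\log m\ge(1/\ba-\varepsilon')\log m$ with probability $1-o(1)$. Therefore
\begin{equation}\label{drift}
\inf_{z\ne0}\E\,\xi\ge\left(1/\ba-1-o(1)\right)\log m .
\end{equation}
For fixed $m$, the increments of $\log|z^s|_m$ are bounded. The strong law for bounded martingale differences turns~\eqref{drift} into the almost sure lower bound.

(ii) Consider the invertible maps $g_i:(x,w)\mapsto(A_i(x-w)+\bA w,\,w)$. Let $V$ be the set of $z$ with $\limsup_k\frac1k\log\|(x_k,w)\|<\gamma$ almost surely. It is a subspace invariant under every $g_i$. If $V\ne\{0\}$, then by Lemma~\ref{lem:split} it contains some $(v,0)$ with $v\ne0$. By Assumption~\ref{as:nd}(b) it then contains $\R^d\times\{0\}$. This contradicts the Furstenberg--Kesten theorem~\cite{fkes}, which states that $\frac1k\log\|P_k\|\to\gamma$ almost surely.

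So Lemma~\ref{lem:fk} applies with $\beta=\gamma$, and $\|x_m\|\ge(e^{\gamma m/2}-1)\|z\|$ except with probability $Ce^{-cm}$. On the exceptional event we use Assumption~\ref{as:inv}. For large $m$ we obtain
\begin{equation}\label{drift2}
\inf_{z\ne0}\E\log(\|z^+\|/\|z\|)\ge\gamma m/3,
\end{equation}
and we conclude as in (i).
\end{proof}

We can now answer the question of Section 1.

\begin{theorem}[First-moment law]\label{thm:law}
Fix $\eta>0$. For almost every problem in either class of Lemma~\ref{lem:gen}, there is $m_0$ such that for all $m\ge m_0$ and all $\tx^0\ne x^*$, VR-SGD converges almost surely if $\rho(1)<1$, and diverges almost surely otherwise.
\end{theorem}
\begin{proof}
If $\rho(1)<1$, use Theorem~\ref{thm:up}. Otherwise, by Lemma~\ref{lem:gen}, we may assume that both assumptions hold, that $\rho(1)>1$, and that $\gamma\ne0$. By Lemma~\ref{lem:basic}, either $\gamma>0$ or $0<\alpha<1$. Theorem~\ref{thm:rate} gives exponential growth in both cases.
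\end{proof}

\begin{corollary}[Convergence with a diverging expectation]\label{cor:ms}
Suppose Assumption~\ref{as:nd} holds and $\rho(1)<1<\rho(2)$. For all large $m$ and all $\tx^0\ne x^*$, the gap $F(\tx^s)-F(x^*)$ tends to zero linearly almost surely, while its expectation grows exponentially.
\end{corollary}
\begin{proof}
Here $1<\alpha<2$, so the first claim is Theorem~\ref{thm:up}. Take $q\in(\alpha,2)$ and $t=e^{m/(2C)}$, with $C$ from Lemma~\ref{lem:exc}. With probability at least $ct^{-q}$, $\|x_k\|$ reaches $t\|z\|$ by time $m/2$. At the first such time, apply Lemma~\ref{lem:sum} with a fixed small $\delta$. It gives $\|\sigma_{m'}\|\ge\delta t\|z\|$ with conditional probability at least $1/2$. Hence, for large $m$,
\[
\E\|w^+\|^2\ge c\,t^{2-q}m^{-2}\|z\|^2\ge2\|z\|^2 .
\]
So $\E\|\tx^s\|^2\ge2^s\|z^0\|^2$ for $s\ge1$. Finally $H\succ0$, because $\|\bA\|\le\rho(1)<1$.
\end{proof}

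\subsection{Convergence Properties for Non-Quadratic Problems}\label{sec:local}
Now let the $f_i$ be differentiable, and twice continuously differentiable near the stationary point $x^*=0$. The quantities in~\eqref{rates} and both assumptions refer to the Hessians at $x^*$.

\begin{theorem}[Local first-moment law]\label{thm:local}
(i) Let $1<p<\alpha$ and $p\le2$. For all large $m$, the probability that $\|z^s\|=\mathcal{O}\big((Cm^{1/p-1})^s\big)$ as $s\to\infty$ tends to one as $\tx^0\to x^*$.

(ii) Suppose Assumptions~\ref{as:nd} and~\ref{as:inv} hold, $\gamma\ne0$ and $\rho(1)>1$. For all large $m$ and every initial point,
\[
\Pp\big(z^s\to0\text{ and }z^s\ne0\text{ for all }s\big)=0 .
\]
\end{theorem}
\begin{proof}
Fix $m$. Each of the finitely many epoch maps has the form $z\mapsto G_\omega z+o(\|z\|)$.

(i) Let $\vartheta=2Cm^{1-p}<1$, with $C$ from~\eqref{contr}. There is $\varepsilon_0>0$ such that $\E\Psi(z^+)\le\vartheta\Psi(z)$ whenever $\Psi(z)\le\varepsilon_0$. Let $T$ be the first epoch with $\Psi(z^T)>\varepsilon_0$. The process $\vartheta^{-s}\Psi(z^s)$, stopped at $T$, is a nonnegative supermartingale. It is almost surely bounded, and $\Pp(T<\infty)\le\Psi(z^0)/\varepsilon_0$.

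(ii) By~\eqref{drift} or~\eqref{drift2}, for large $m$ there is a norm $|\cdot|$ with $\E\log(|G_\omega z|/|z|)\ge2$ for all $z\ne0$. Since the $G_\omega$ are invertible, there is a punctured neighborhood $U$ of $0$ on which $\log(|z^+|/|z|)$ is bounded and has mean at least one. Fix $s_0$. On the event that $z^s\in U$ for all $s\ge s_0$, the martingale strong law gives $|z^s|\to\infty$ almost surely. A union over $s_0$ finishes the proof.
\end{proof}

If $H$ has a negative eigenvalue, then $\rho(1)\ge\|\bA\|>1$. Thus, with long epochs, VR-SGD is not attracted to a strict saddle point with generic Hessians, whatever the learning rate. In contrast, constant-step SGD can converge even to a local maximum~\cite{ziyin}.

\section{Examples}
In place of experiments, we give examples in which the comparison can be proved. In dimension one, $\rho(p)=\frac1n\sum_i|A_i|^p$.

\subsection{Learning Rates beyond the Mean-Square Limit}
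Let $d=1$, $n\ge10$, $H_1=L=(n-1)/2$ and $H_2=\cdots=H_n=1$. A direct computation gives $\rho(2)>1$ exactly when $\eta>12/(n+3)$. For $0<\eta\le1$,
\[
\rho(1)\le\frac{1+\eta L+(n-1)(1-\eta)}{n}=1-\frac{\eta(n-1)}{2n}<1 .
\]
So with long epochs VR-SGD converges for every $\eta\le1=(n-1)/(2L)$. This is $(n+3)/12$ times the mean-square limit.

The effect also occurs for Gaussian data with $m=2n$. Consider scalar least squares with independent $a_i\sim N(0,1)$ and $\eta=1$. Then $\E(1-a_i^2)^2=2$, but $\E|1-a_i^2|=\sqrt{8/(\pi e)}<1$. Hence $\E|1-a_i^2|^p<1$ for some $p\in(1,2)$. For $d=1$, the constant in Theorem~\ref{thm:up} depends only on $p$ and on an upper bound $r<1$ for $\rho(p)$. By the law of large numbers, for almost every data sequence and all large $n$, VR-SGD with $m=2n$ converges almost surely, although $\eta L=\max_{i\le n}a_i^2\to\infty$.

\subsection{Different Choices for the Snapshot}\label{sec:svrg}

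\begin{theorem}[Average versus last iterate]\label{thm:svrg}
Let $\tx^0\ne x^*$. All statements below hold almost surely.
\begin{itemize}
\item[(i)] Under Assumptions~\ref{as:nd} and~\ref{as:inv} with $\gamma<0$, SVRG satisfies $\liminf_s\frac1s\log\|\tx^s\|\ge-C$ for all large $m$.
\item[(ii)] There is a problem with strongly convex components, and a learning rate, for which VR-SGD converges and SVRG diverges for all large $m$.
\item[(iii)] For each $\eta>0$ there is a set of problems of positive measure, with strongly convex components, on which SVRG converges for every $m$ and VR-SGD diverges for all large $m$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) In SVRG, $x_m=w-R_mBw$. By~\eqref{sr}, $\Pp(\|x_m\|\le\delta\|w\|)\le C(\delta^c+e^{-cm})$. Integrate as in~\eqref{neg} and apply the strong law.

(ii) Let $d=1$, $n=2$ and $(A_1,A_2)=(a,-a)$, where $a=1-1/\ell$ and $\ell$ is a large integer. Then $\rho(1)=a<1$, so VR-SGD converges. An SVRG epoch multiplies the error by $M=\sum_{j=1}^{m-1}\epsilon_ja^j$, with independent uniform signs $\epsilon_j$.

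By the rational root theorem, a nonzero polynomial of degree at most $k$ with coefficients in $\{0,\pm1\}$ does not vanish at $a$. Its modulus there is therefore at least $\ell^{-k}$. Conditioning on all signs but the first $k$ gives $\Pp(|M|<\ell^{-k})\le2^{-k}$, and this probability is zero for $k\ge m-1$. So $(\log|M|)^-$ has $L^2$ norm $\mathcal{O}(\log\ell)$.

For $m>\ell$, the first $\ell$ terms of $M$ have modulus at least $1/4$. The Littlewood--Offord inequality of Erd\H{o}s~\cite{erdos} says that a randomly signed sum of $\ell$ such terms lies in a given interval of bounded length with probability $\mathcal{O}(\ell^{-1/2})$. So $\Pp(|M|\le2)=\mathcal{O}(\ell^{-1/2})$. By Cauchy--Schwarz, $\E\log|M|\ge\log2-\mathcal{O}(\ell^{-1/4}\log\ell)$, with an absolute implied constant. This is positive for large $\ell$, and SVRG diverges.

(iii) Let $d=1$ and $n=5$, and let each entry of $(A_1,\ldots,A_5)$ be within $\varepsilon$ of
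\begin{equation}\label{example}
(0,\;1,\;1,\;1,\;-3).
\end{equation}
At the point~\eqref{example}, $\bA=0$, $\rho(1)=6/5$ and $\rho(1/2)=(3+\sqrt3)/5<1$. For small $\varepsilon$, Theorem~\ref{thm:law} shows that VR-SGD diverges on almost all of these problems.

For SVRG take $x=w=1$. By~\eqref{mom} with $p=1/2$, $\E\log(|x_{m-1}|+2)\le C$, uniformly in $m$ and in small $\varepsilon$. By~\eqref{rec}, $|x_m|\le4(|x_{m-1}|+2)$ always, and $|x_m|\le\varepsilon(|x_{m-1}|+2)$ when $i_m=1$. Thus $\E\log|x_m|\le C+\frac15\log\varepsilon<0$ for small $\varepsilon$, and SVRG converges. Restricting to the open subset where all $A_i<1$ makes every component strongly convex.
\end{proof}

The point~\eqref{example} itself shows that ``almost every'' cannot be removed from Theorem~\ref{thm:law}. There, an epoch that draws only the first index returns $z^+=0$. Such an epoch eventually occurs, so VR-SGD reaches the solution although $\rho(1)>1$.

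Our bounds also bear on Assumption 3 of~\cite{shang}, which bounds the expected gap of the last iterate by a constant multiple of that of the average. That constant is suggested there to be much smaller than $m$. Under Assumption~\ref{as:nd} with $\alpha>2$, after the first epoch the former gap is at least $c\|\tx^0\|^2$ for large $m$, by~\eqref{sr}. The latter is at most $C\|\tx^0\|^2/m$, by~\eqref{contr}. So the constant grows at least linearly in $m$.

\section{Conclusions}
With long epochs, the learning rates that VR-SGD tolerates on a generic quadratic problem are exactly those with $\rho(1)<1$. Throughout this range, averaging the snapshot gains a power of $m$ per epoch over SVRG, and the tail index determines that power. The stable range can reach far beyond the mean-square limit, but it need not contain the stable range of SVRG.

Our lower bounds are asymptotic in $m$ and give no explicit $m_0$. For non-quadratic objectives the results are local. The critical cases $\rho(1)=1$ and $\gamma=0$, which have measure zero, and non-smooth regularizers are not covered.

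\section*{Appendix A: Proof of Lemma~\ref{lem:gen}}
\begin{proof}
We parametrize class (i) by the entries of the $A_i$. In class (ii), $A_i=\theta I-b_ib_i^T$ with $\theta=1-\eta\lambda$ and $b_i=\sqrt\eta\,a_i$, and we let $(\theta,b_1,\ldots,b_n)$ range over all real values. These changes of variables preserve null sets.

\emph{Step 1: Assumption~\ref{as:nd}.} Part (a) fails only on zero sets of nonzero polynomials. In class (i), almost everywhere $A_1-A_2$ is invertible, $A_1$ has simple spectrum, and $A_2$ has no zero entry in an eigenbasis of $A_1$. These facts give (b) and (c).

In class (ii) with $d=1$, it suffices that $b_1^2\ne b_2^2$. For $d\ge2$, almost everywhere the $b_i$ span $\R^d$ and no two are parallel or orthogonal. A nonzero invariant subspace contains a vector $v$ with $b_i^Tv\ne0$ for some $i$. It then contains $b_i$, and hence every $b_j$. This gives (b). If the vectors $(b_i^Tv)b_i$ are all equal, they all vanish, so $v=0$. This gives (c).

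\emph{Step 2: the critical cases.} Both classes are invariant under the scaling $A_i\mapsto tA_i$ for $t>0$. The scaling adds $\log t$ to $\gamma$ and multiplies $\rho(1)$ by $t$. So each of the Borel sets $\{\gamma=0\}$ and $\{\rho(1)=1\}$ meets each orbit at most once. By Fubini's theorem, both are null.

\emph{Step 3: the determinants are nonzero polynomials.} We have $M_\omega=I$ when all $A_i=I$. For $G_\omega$, first consider a scalar problem with $A_j=\theta-\tau$ for one index $j$, and $A_i=\theta$ for $i\ne j$. Assume $\theta\ne0$ and $\theta\ne\tau$. For either option, $G_\omega z=0$ means that $x_m=0$ and $\sigma_{m-1}=0$. Solving~\eqref{rec} backwards gives
\[
x_{k-1}=x_k/A_{i_k}+(1-\bA/A_{i_k})\,w .
\]
If $w=0$, then $z=0$. So take $w=1$ and $x_m=0$. Replace $(\theta,\tau)$ by $(t\theta,t\tau)$ and let $t\to\infty$. Then
\[
\sigma_{m-1}\to\sum_{k=2}^m\Big(1-\frac{\bA}{A_{i_k}}\Big)=-\nu\,\frac{(n-1)\tau}{n(\theta-\tau)}+(m-1-\nu)\frac{\tau}{n\theta},
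\]
where $\nu$ counts the $k\in\{2,\ldots,m\}$ with $i_k=j$. This rational function is not identically zero. Hence $\det G_\omega$ is a nonzero polynomial in $(\theta,\tau)$.

In class (i), take $A_1=(\theta-\tau)I$ and $A_i=\theta I$ for $i>1$. In class (ii), take $b_j=\sqrt\tau\,e_j$ for $j\le d$ and $b_j=0$ for $j>d$. Either choice splits the problem into $d$ such scalar problems. So $\det G_\omega$ is not identically zero in either class.

\emph{Step 4: Assumption~\ref{as:inv}.} Let $\pi$ be $\det(nm'G_\omega)$ or $\det(nM_\omega)$. It is a nonzero polynomial with integer coefficients and degree at most $D=4dm$ in the $K$ parameters of the class. It cannot vanish on the whole grid $\{0,1/D,\ldots,1\}^K$. Therefore $\sup_\Omega|\pi|\ge D^{-D}$ for every cube $\Omega\supseteq[0,1]^K$.

The Remez inequality of Brudnyi and Ganzburg~\cite{bg} states that for a real polynomial of degree at most $D$, a convex body $\Omega\subset\R^K$, and a set $E\subseteq\Omega$ of positive volume $|E|$,
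\[
\sup_\Omega|\pi|\le\big(4K|\Omega|/|E|\big)^D\sup_E|\pi| .
\]
Hence the subset of $\Omega$ where $|\pi|\le e^{-m^3}$ has volume at most $4K|\Omega|De^{-m^2/(4d)}$. This bound remains summable in $m$ after multiplication by $n^m$. By the Borel--Cantelli lemma, for almost every parameter and all large $m$, all these determinants exceed $e^{-m^3}$ in modulus. Since $\|G_\omega\|,\|M_\omega\|\le e^{Cm}$, their inverses have norm at most $e^{m^3+Cm}\le e^{2m^3}$ for large $m$.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:fk}}
\begin{proof}
The pairs $(b,\Gamma_ky/\|\Gamma_ky\|)$ form a Feller Markov chain on a compact space. The function $\varphi(b,y)=\frac1n\sum_i\log\|g_i(b)y\|$ is continuous on this space. For unit $y$, $\E\log\|\Gamma_\ell y\|$ is the sum of the expectations of $\varphi$ at times $0,\ldots,\ell-1$.

Suppose that for every $\ell$, some starting pair has $\E\log\|\Gamma_\ell y\|\le(\beta-\varepsilon/2)\ell$. Average the laws of the chain started from that pair over times $0,\ldots,\ell-1$. Any weak limit point $\nu$ of these averages is stationary and satisfies $\int\varphi\,d\nu\le\beta-\varepsilon/2$. The minimum of $\int\varphi\,d\nu$ over stationary laws is attained at an extreme point, which is ergodic. For that law, Birkhoff's theorem gives a starting pair with $\frac1k\log\|\Gamma_ky\|\to\int\varphi\,d\nu<\beta$ almost surely. This contradicts the hypothesis.

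So there is $\ell$ such that $\E\log\|\Gamma_\ell y\|>(\beta-\varepsilon/2)\ell$ for all $b$ and all unit $y$. Over successive blocks of length $\ell$, the increments of $\log\|\Gamma_ky\|$ are uniformly bounded and have conditional means above $(\beta-\varepsilon/2)\ell$. The Azuma--Hoeffding inequality gives the claim.
\end{proof}

\section*{Appendix C: Proof of Proposition~\ref{prop:exp}}
\begin{proof}
In this proof all constants are absolute. Write $\|v\|_H^2=v^THv$, $W=\|w\|_H^2$ and $X=\mu\|x\|^2$, so that $\Phi=\Phi(z)=W+\tau X$. Let $S=LH-H^2$. Then $0\preceq S\preceq LH$, and $\E\|(H_i-H)u\|^2\le u^TSu$ because $H_i^2\preceq LH_i$. Given $x_{k-1}=v$, Young's inequality yields, for any $\varepsilon>0$,
\begin{align*}
\E\|x_k\|^2&\le\|v\|^2-2\eta\|v\|_H^2+\eta^2\left[\|Hv\|^2+(v-w)^TS(v-w)\right]\\
&\le\|v\|^2-2\eta\|v\|_H^2+\eta^2L\left[(1+\varepsilon)\|v\|_H^2+(1+1/\varepsilon)W\right].
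\end{align*}
With $\varepsilon=\Delta/(2\eta L)$, the right side is at most $\|v\|^2-(\eta\Delta/2)\|v\|_H^2+8\eta W/\Delta$. Iterating and summing this bound give
\[
\mu\,\E\|x_k\|^2\le e^{-k\eta\mu\Delta/2}X+\frac{16W}{\Delta^2},\qquad
\sum_{k=0}^{m-1}\E\|x_k\|_H^2\le m\left(\frac{2\tau X}{\Delta}+\frac{16W}{\Delta^2}\right).
\]
The $k$th martingale difference in~\eqref{mart} has second moment at most $2\eta\,\E\|x_{k-1}-w\|_H^2$, and $\|\bA\|\le1$. Therefore
\[
\E\|w^+\|_H^2\le\frac{4\,\E\|B\sigma_{m'}\|^2}{\mu\eta^2m^2}\le C\left(\frac{\tau\Phi}{\Delta^2}+\tau^2X+\frac{\tau^2W}{\Delta^2}\right)\le\frac{C\tau\Phi}{\Delta^2}.
\]
Finally, $e^{-\Delta/(2\tau)}\le2\tau/\Delta$ gives $\tau\mu\,\E\|x_m\|^2\le C\tau\Phi/\Delta^2$. Adding the last two bounds proves the proposition.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mulayoff} R. Mulayoff and T. Michaeli, ``Exact mean square linear stability analysis for SGD,'' in \emph{COLT}, 2024.
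\bibitem{ziyin} L. Ziyin, B. Li, J. B. Simon, and M. Ueda, ``SGD with a constant large learning rate can converge to local maxima,'' arXiv:2107.11774, 2021.
\bibitem{chemnitz} D. Chemnitz, M. Engel, C. Kuehn, and S.-V. Kuntz, ``A dynamical systems perspective on the analysis of neural networks,'' arXiv:2507.05164, 2025.
\bibitem{kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol. 131, 1973.
\bibitem{gsz} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, and L. Zhu, ``The heavy-tail phenomenon in SGD,'' in \emph{ICML}, 2021; arXiv:2006.04740.
\bibitem{damek} E. Damek and S. Mentemeier, ``Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations,'' arXiv:2403.13868, 2024.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NIPS}, 2013.
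\bibitem{shang} F. Shang, ``Larger is better: The effect of learning rates enjoyed by stochastic optimization with progressive variance reduction,'' arXiv:1704.04966, 2017.
\bibitem{shangj} F. Shang \emph{et al.}, ``VR-SGD: A simple stochastic variance reduction method for machine learning,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol. 32, 2020; arXiv:1802.09932.
\bibitem{xiao} L. Xiao and T. Zhang, ``A proximal stochastic gradient method with progressive variance reduction,'' \emph{SIAM J. Optim.}, vol. 24, 2014.
\bibitem{sebbouh} O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach, and R. M. Gower, ``Towards closing the gap between the theory and practice of SVRG,'' in \emph{NeurIPS}, 2019.
\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor, and W. Yin, ``Breaking the span assumption yields fast finite-sum minimization,'' in \emph{NeurIPS}, 2018.
\bibitem{morin} M. Morin and P. Giselsson, ``Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods,'' arXiv:1903.09009, 2019.
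\bibitem{hodgkinson} L. Hodgkinson and M. W. Mahoney, ``Multiplicative noise and heavy tails in stochastic optimization,'' in \emph{ICML}, 2021.
\bibitem{gao} Z. Gao, Y. Guivarc'h, and \'E. Le Page, ``Stable laws and spectral gap properties for affine random walks,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 51, 2015.
\bibitem{jia} R.-Q. Jia, ``Subdivision schemes in $L_p$ spaces,'' \emph{Adv. Comput. Math.}, vol. 3, 1995.
\bibitem{polyak} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
\bibitem{fk} H. Furstenberg and Y. Kifer, ``Random matrix products and measures on projective spaces,'' \emph{Israel J. Math.}, vol. 46, 1983.
\bibitem{ctv} K. Costello, T. Tao, and V. Vu, ``Random symmetric matrices are almost surely nonsingular,'' \emph{Duke Math. J.}, vol. 135, 2006.
\bibitem{bq} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups}. Springer, 2016.
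\bibitem{vbe} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{jain} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, ``Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018.
\bibitem{billingsley} P. Billingsley, ``The Lindeberg--L\'evy theorem for martingales,'' \emph{Proc. Amer. Math. Soc.}, vol. 12, 1961.
\bibitem{fkes} H. Furstenberg and H. Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol. 31, 1960.
\bibitem{erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol. 7, 1973.
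\end{thebibliography}

\end{document}
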